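# An O(√n log(1/ε)) iteration bound for primal–dual cone affine scaling with unit steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal–dual cone affine scaling method of Sturm and Zhang minimizes the duality gap over an inscribed circular cone, but uses the minimizer only as a direction for a line search. We ask what happens when the minimizer itself becomes the next iterate. The resulting algorithm has no step length, neighbourhood size or barrier parameter to choose. We show that it is well defined from every feasible interior pair at which the cone problem is strictly feasible. It reduces the gap by a factor $\varepsilon$ in $O(\sqrt n\log(1/\varepsilon))$ iterations, plus a term that is doubly logarithmic in the proximity of the start to the boundary of that region. This holds for linear and semidefinite programming and, given exact scaling points, for all pointed hyperbolicity cones of degree $n\ge2$. None of the neighbourhoods of Sturm and Zhang is invariant under the unit step, and the proof couples two consecutive iterations instead. Every fixed step length below one also gives a square-root bound. Every fixed step length above one loses feasibility on some linear program, from some start in the same region.

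*Keywords:* Affine scaling; Circular cone; Unit step; Hyperbolic programming; Polynomiality

## 1. Introduction

Dikin's affine scaling method [5] follows a simple rule: replace the feasible cone by an inscribed quadratic set, optimize over this set, move to the optimizer, and repeat. How far one may safely move is a classical question for this method. Tsuchiya and Muramatsu [18] proved convergence for steps of at most 2/3 of the way to the boundary of the feasible region, and Mascarenhas [11] showed that the fraction 0.999 can fail.

The polynomial variants known to us all modify Dikin's rule. The primal–dual methods of Monteiro et al. [12] and Jansen et al. [9] take short steps. Sturm and Zhang [17] replaced the ellipsoid by the largest circular cone inscribed in the primal–dual scaled orthant. They obtained an $O(\sqrt nL)$ bound with a line search that keeps a proximity measure $\delta$ below a parameter $\beta<1$. Berkelaar et al. [2] extended this to semidefinite programming. Chua [3] and Renegar and Sondjaja [16] work with circumscribed cones whose width is a parameter, the latter for all hyperbolic programs.

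The cone of Sturm and Zhang has a special feature. Its axis does not pass through the current iterate, so its minimizer pulls the iterate towards the central path. This suggests a question that we have not found in the literature: *is that pull strong enough to make Dikin's unmodified rule polynomial?*

A single iteration suggests that it is not. The cone problem is strictly feasible exactly when $\delta<1$, and its progress vanishes as $\delta\to1$. For every value of $\delta$, a unit step can shrink $1-\delta$ by a constant factor (Theorem 3.1). If this happened repeatedly, the algorithm would stall at a positive gap.

We prove that near $\delta=1$ it cannot happen twice in a row. With $\rho=1-\delta^2$, any three consecutive iterates satisfy
$$\max\{\rho',\rho''\}\ge \tfrac1{40}\sqrt\rho .$$
Consequently, from any feasible interior pair with $\delta^0<1$, the unit step algorithm reaches a gap of $\varepsilon$ in at most
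$$80\sqrt n\,\ln\frac{(x^0)^{\mathrm T}s^0}{\varepsilon}+2\log_2\log_2\frac2{\rho^0}+3$$
iterations (Theorem 4.1). We prove this for hyperbolicity cones. Each iteration needs one projection and one scaling point. The scaling point has a closed form for symmetric cones. For other cones we assume that it is computed exactly, and do not count that work.

We now fix the notation. Let $K\subset\mathbb R^N$ be the closed hyperbolicity cone of a hyperbolic polynomial $P$ of degree $n\ge2$, with $P>0$ on $\operatorname{int}K$. We assume that $K$ contains no line. The problems are
$$\min\{c^{\mathrm T}x\mid Ax=b,\ x\in K\},\qquad \max\{b^{\mathrm T}y\mid A^{\mathrm T}y+s=c,\ s\in K^*\}.$$
Linear programming is the case $P=x_1\cdots x_n$, and semidefinite programming is the case $P=\det$. Norms are Euclidean or spectral. The all-one vector in $\mathbb R^n$ is $\mathbf 1$, the first unit vector is $e_1$, and functions act on vectors componentwise. A prime refers to the next iteration and a superscript $k$ to iteration $k$.

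Section 2 describes the cone problem and the change of scaling. Section 3 gives the algorithm and the negative examples. The iteration bounds are proved in Section 4 and compared with earlier ones in Section 5.

## 2. The cone problem

### 2.1. The scaled space

Let $F=-\ln P$ and $H=\nabla^2F$. Güler [6] showed that $F$ is a logarithmically homogeneous self-concordant barrier with parameter $n$. In particular,
$$H(w)\succ0,\qquad H(w)w=-\nabla F(w),\qquad w^{\mathrm T}H(w)w=n .$$
He also showed that $-x^{\mathrm T}\nabla F(w)$ is convex in $w$ for $x\in K$.

Let $(x,s)$ be a feasible interior pair. The convex function $s^{\mathrm T}w-x^{\mathrm T}\nabla F(w)$ tends to infinity at the boundary of $K$ and at infinity. Its minimizer satisfies $H(w)x=s$ and is the *scaling point* of Nesterov and Todd [13]. For linear programming, $w=\sqrt{x/s}$.

Write $H(w)=R^{\mathrm T}R$, and transform primal vectors by $R$ and dual vectors by $R^{-\mathrm T}$. The choice of $R$ is immaterial, since two choices differ by an orthogonal map. Put
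$$v=Rx=R^{-\mathrm T}s,\qquad e=Rw=-R^{-\mathrm T}\nabla F(w),\qquad \mathcal L=R\ker A .$$
Then $\|e\|^2=n$ and $e^{\mathrm T}v>0$. By self-concordance, the open unit ball about $e$ lies in the interior of both transformed cones. For linear programming we may take $e=\mathbf 1$ and $v=\sqrt{xs}$.

The linear constraints allow exactly the pairs $(v+p_x,v+p_s)$ with $p_x\in\mathcal L$ and $p_s\in\mathcal L^\perp$. With $p=p_x+p_s$, orthogonality gives
$$(v+p_x)^{\mathrm T}(v+p_s)=\|v\|^2+v^{\mathrm T}p \tag{1}$$
and, for all $\lambda$,
$$\|v+p_x-\lambda e\|^2+\|v+p_s-\lambda e\|^2=\|v-\lambda e\|^2+\|v+p-\lambda e\|^2. \tag{2}$$

### 2.2. The minimizer over the inscribed cone

The cone of [17] can be written as
$$\mathcal C=\{\lambda(e+f,\,e+g)\mid \lambda\ge0,\ \|f\|^2+\|g\|^2\le1\}.$$
It consists of the vectors whose angle with $(e,e)$ has cosine at least $\sqrt{(2n-1)/(2n)}$. For linear and semidefinite programming, it is the largest inscribed circular cone with this axis. The cone problem is
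$$\text{(CP)}\qquad \min\{v^{\mathrm T}p\mid (v+p_x,v+p_s)\in\mathcal C\}.$$

Let $\delta=\sqrt{n-1}\tan(e,v)$ and $\rho=1-\delta^2$, and let $\sigma$ be the distance from $e$ to the line through $0$ and $v$. Then $\delta^2=(n-1)\sigma^2/(n-\sigma^2)$. By (2), (CP) is strictly feasible if and only if $\sigma<1$, that is, $\delta<1$. We call a feasible interior pair with $\delta<1$ *admissible*. For such a pair,
$$\rho\ge1-\sigma^2\ge1-\|v/\lambda-e\|^2\qquad\text{for all }\lambda>0. \tag{3}$$

For an admissible pair define
$$\xi=\sqrt{\frac{2n}\rho-1},\qquad \lambda=\frac{\xi-1}{\xi}\,\frac{e^{\mathrm T}v}{n-1},\qquad \chi=\frac{n-1}{\xi^2+1}=\frac{n-1}{2n}\,\rho\ \ge\ \frac\rho4 .$$
Theorem 2.1 of [17], whose proof uses only $\|e\|^2=n$, states that (CP) is solved by
$$p=\lambda e-(1+1/\xi)v. \tag{4}$$

**Lemma 2.1.** *Let $p$ be given by (4). Write $u=v/\lambda$ and $(v+p_x,v+p_s)=\lambda(e+f,e+g)$. Then*
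$$\|f\|^2+\|g\|^2=1,\qquad f^{\mathrm T}g=-\chi,\qquad e+f+g=(1-1/\xi)u, \tag{5}$$
$$p_x/\lambda=-g-u/\xi,\qquad p_s/\lambda=-f-u/\xi, \tag{6}$$
$$\|u\|^2=\xi^2\chi\,\frac{\xi+1}{\xi-1},\qquad u^{\mathrm T}(u-e)=\xi\chi,\qquad (e+f)^{\mathrm T}(e+g)=\xi^2\chi, \tag{7}$$
*and $\|u-e\|<1$.*

**Proof.** We have $e^{\mathrm T}u=(n-1)\xi/(\xi-1)$ and $\cos^2(e,u)=(n-1)/(n-\rho)$. These give the first two identities in (7). The third follows because its left-hand side equals $e^{\mathrm T}u-\|u\|^2/\xi$, by (1) and (4).

By (2),
$$\|f\|^2+\|g\|^2=\|u-e\|^2+\|u\|^2/\xi^2=(n-1)\frac{\xi+1}{\xi-1}-\frac{2(n-1)\xi}{\xi-1}+n=1 .$$
In particular $\|u-e\|<1$. Next, $f+g=2u+p/\lambda-2e$ gives the last identity in (5), and (6) follows from it. Finally, $e^{\mathrm T}(f+g)=-1$, so $f^{\mathrm T}g=\xi^2\chi-n+1=-\chi$. □

Since $f^{\mathrm T}g\ne0$, both $f$ and $g$ have norm below one. The minimizer of (CP) is therefore an interior pair. By (1) and (7), a step of length $t$ along $(p_x,p_s)$ multiplies the gap by
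$$1-\frac{2t}{\xi+1}. \tag{8}$$

### 2.3. The change of scaling

From now on we express $K$, $P$ and $F$ in the scaled coordinates, so that $H(e)=I$ and $-\nabla F(e)=e$.

Consider any interior pair $(e+f,e+g)$, and now let $w$ denote *its* scaling point. Put $\tilde w=-\nabla F(w)$ and $T=H(w)^{1/2}$. The scaled space of this pair is given by
$$v'=T(e+f)=T^{-1}(e+g),\qquad e'=Tw=T^{-1}\tilde w,\qquad \mathcal L'=T\mathcal L .$$
Hence
$$\|v'-e'\|^2=(e+f-w)^{\mathrm T}(e+g-\tilde w). \tag{9}$$
The reading of (9) as an indefinite squared distance to the graph of $-\nabla F$ is one that we recall from Hildebrand [8].

The next lemma provides a diagonal model of this change of scaling. For linear programming it holds with $M=I$ and $\omega=w$. It is close to the spectral calculus of Bauschke et al. [1]. As in [16], we use the Helton–Vinnikov theorem [7], in the following form from [10]. If a real form $Q(\tau,\alpha,\beta)$ of degree $n$ is hyperbolic in the direction $(1,0,0)$ and $Q(1,0,0)=1$, then $Q=\det(\tau I+\alpha B+\beta C)$ for some real symmetric $n\times n$ matrices $B$ and $C$.

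**Lemma 2.2.** *There are a positive vector $\omega\in\mathbb R^n$ and an $n\times N$ matrix $M$ with $\|M\|\le1$ such that*
$$Me=\mathbf 1,\qquad M^{\mathrm T}\mathbf 1=e,\qquad M^{\mathrm T}\omega=w,\qquad M^{\mathrm T}\omega^{-1}=\tilde w,$$
$$\|T\|\le\max_i\omega_i^{-1},\qquad \|T^{-1}\|\le\max_i\omega_i .$$

**Proof.** Define $\omega>0$ by $P(w+\tau e)=P(e)\prod_i(\omega_i+\tau)$. For $h\in\mathbb R^N$ write
$$P(\tau e+\alpha w+\beta h)=P(e)\det(\tau I+\alpha B+\beta C).$$
After an orthogonal similarity we may assume that $B=\operatorname{diag}(\omega)$. Differentiating the logarithm with respect to $\beta$ gives
$$-h^{\mathrm T}\nabla F(w+\tau e)=\sum_i\frac{C_{ii}}{\omega_i+\tau},\qquad \|h\|^2=\sum_{i,j}C_{ij}^2,\qquad \|Th\|^2=\sum_{i,j}\frac{C_{ij}^2}{\omega_i\omega_j}.$$
The last two identities give the bounds on $T$.

Let $(Mh)_i$ be the mean of the $C_{jj}$ over all $j$ with $\omega_j=\omega_i$. This is the residue of the first expression at $\tau=-\omega_i$, divided by the multiplicity of $\omega_i$. It is therefore independent of the representation and linear in $h$. Clearly $\|Mh\|\le\|h\|$, and $\tau=0$ gives $M^{\mathrm T}\omega^{-1}=\tilde w$.

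Taking $C=I$ and $C=B$ gives $Me=\mathbf 1$ and $Mw=\omega$, with $\|Me\|=\|e\|$ and $\|Mw\|=\|w\|$. Since $I-M^{\mathrm T}M\succeq0$, it follows that $M^{\mathrm T}Me=e$ and $M^{\mathrm T}Mw=w$. □

All statements in Sections 2.2 and 2.3 are invariant under the interchange
$$(f,p_x,\mathcal L,w,\omega,T)\ \longleftrightarrow\ (g,p_s,\mathcal L^\perp,\tilde w,\omega^{-1},T^{-1}). \tag{10}$$
We use no other properties of $K$, so the primal and the dual may be interchanged in the proofs below.

## 3. The algorithm

We state the method with a fixed step length $t$. The case of main interest is $t=1$, in which each iterate is the minimizer of the preceding cone problem.

**Algorithm 1.**

*Input:* An admissible pair $(x^0,s^0)$ and an accuracy $0<\varepsilon<(x^0)^{\mathrm T}s^0$.

*Output:* A feasible interior pair with gap at most $\varepsilon$.

*Step 0.* Let $k=0$.

*Step 1.* Stop if $(x^k)^{\mathrm T}s^k\le\varepsilon$.

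*Step 2.* Find the scaling point of $(x^k,s^k)$, and form $R$, $v$ and $e$.

*Step 3.* Split the vector $p$ in (4) into $p_x\in\mathcal L$ and $p_s\in\mathcal L^\perp$.

*Step 4.* Let $x^{k+1}=x^k+tR^{-1}p_x$ and $s^{k+1}=s^k+tR^{\mathrm T}p_s$. Increase $k$ by one and go to Step 1.

The following examples show that no neighbourhood $\{\delta\le\beta\}$ with $\beta<1$ is preserved by the unit step, and that longer steps are unsafe.

**Theorem 3.1.** *For every $n\ge2$ and $\beta\in[0,1)$, there are a linear program in $n$ variables and an admissible pair with $\delta=\beta$ that have the following properties.*

(a) *After a unit step, $1-\delta'\le\frac{\sqrt3}2(1-\beta)$.*

(b) *If $t>1$ and $1-\beta<2(t-1)/(3t)$, then the step of length $t$ is infeasible.*

**Proof.** If all entries of $v>0$ but the first are equal, and the first is smallest, a direct computation gives
$$1-\delta=nv_1/\mathbf 1^{\mathrm T}v. \tag{11}$$
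Put $\alpha=(1-\beta)(n-1)/n$, let $\xi$ correspond to $\delta=\beta$, and take
$$v=\frac{\xi}{\xi-1}\Big(\alpha,\ 1-\frac\alpha{n-1},\ \dots,\ 1-\frac\alpha{n-1}\Big)^{\mathrm T}.$$
Then $\delta=\beta$ and $\lambda=1$.

With $p$ as in (4), the vectors $p_x=(p+\|p\|e_1)/2$ and $p_s=(p-\|p\|e_1)/2$ are orthogonal. Also $p_s\ne0$, because $v^{\mathrm T}p<0$. They are the components of $p$ for the program with $A=p_s^{\mathrm T}$, $b=Av$ and $c=v$, at the pair $x=s=v$.

Now $f-g=\|p\|e_1$, and (5) gives
$$f+g=\Big(\alpha-1,-\frac{\alpha}{n-1},\dots,-\frac{\alpha}{n-1}\Big)^{\mathrm T},\qquad \|p\|^2=2-\|f+g\|^2=1+2\alpha-\frac{n\alpha^2}{n-1}.$$
After a unit step, $x'_i=s'_i=1-\alpha/(2n-2)$ for $i\ge2$, and
$$x_1's_1'=\frac{(1+\alpha)^2-\|p\|^2}4=\kappa^2\alpha^2,\qquad\text{where }\kappa^2=\frac{2n-1}{4n-4}\in\Big(\frac12,\frac34\Big].$$
Thus $\mathbf 1^{\mathrm T}v'=n-1+(\kappa-\frac12)\alpha\ge n-1$. By (11), $1-\delta'\le\kappa(1-\beta)$, which is (a).

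Since $x_1'\ge\frac12$, we have $s_1'\le\frac32\alpha^2$. For $t>1$, the first dual slack after a step of length $t$ is
$$(1-t)v_1+ts_1'\le-(t-1)\alpha+\tfrac32t\alpha^2 .$$
This is negative under the hypothesis of (b). □

## 4. Convergence analysis

Multiplying $b$, $c$, $x$ and $s$ by a common positive factor changes neither the scaling point nor $\delta$. In analysing a step we may therefore assume that $\lambda=1$.

### 4.1. A unit step that ends near the boundary

We first show that a unit step preserves admissibility. If it barely does so, then one of $f$ and $g$ is almost zero, and the other becomes short in the new scaling.

**Lemma 4.1.** *Let $f,g\ne0$ with $\|f\|^2+\|g\|^2=1$. In the notation of Section 2.3, put $\eta=1-\|v'-e'\|^2$. Then $0<\eta\le\rho'$. If $\eta\le1/25$, then, after the interchange (10) if necessary,*
$$\|f\|\le\tfrac34\eta,\qquad \|Tg\|\le3\eta,\qquad (Tg)^{\mathrm T}(v'-e')\ge-\eta^{3/2}. \tag{12}$$

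**Proof.** Let $X=\mathbf 1+Mf$ and $S=\mathbf 1+Mg$. Both are positive. Put
$$m_i=\sqrt{X_iS_i},\qquad r_i^2=(X_i-1)^2+(S_i-1)^2,\qquad d_i=X_i/\omega_i+S_i\omega_i-2m_i\ge0 .$$
Then $\sum_ir_i^2\le1$, and
$$r_i^2=(X_i+S_i-1)^2+1-2m_i^2. \tag{13}$$

The matrix $I-M^{\mathrm T}M$ is positive semidefinite and annihilates $e$. Therefore
$$(e+f)^{\mathrm T}(e+g)-X^{\mathrm T}S=f^{\mathrm T}(I-M^{\mathrm T}M)g\le\tfrac12\Big(1-\sum_ir_i^2\Big).$$
Expanding (9) with Lemma 2.2 and $w^{\mathrm T}\tilde w=n$, we obtain
$$1-\eta\le\tfrac12+\sum_i\Big[(m_i-1)^2-\tfrac12r_i^2-d_i\Big].$$

If $m_i\ge\frac12$, then $X_i+S_i-1\ge2m_i-1\ge0$, and (13) gives $r_i^2\ge2(m_i-1)^2$. If $m_i<\frac12$, then (13) gives $r_i^2\ge1-2m_i^2>\frac12$, which is possible for at most one index. So either $\eta\ge\frac12$, or there is exactly one such index, say $i=1$, and
$$\eta\ge2m_1(1-m_1)+\sum_id_i. \tag{14}$$
In both cases $\eta>0$, and $\eta\le\rho'$ follows from (3).

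Now let $\eta\le1/25$. By (10) we may assume that $S_1\le X_1$.

*The first index.* From (14), $m_1\le0.0205$ and $m_1\le0.511\eta$. By (13), $|X_1+S_1-1|\le\sqrt2\,m_1$. As $S_1\le m_1$, it follows that $X_1\ge0.95$.

Let $q=M^{\mathrm T}e_1$. Then $\|q\|\le1$ and $q^{\mathrm T}g=S_1-1$, so
$$\|f\|^2+\|g+q\|^2\le2S_1=2m_1^2/X_1\le(\tfrac34\eta)^2. \tag{15}$$
This proves the first claim in (12). Again by (14),
$$X_1/\omega_1+S_1\omega_1=d_1+2m_1\le\eta+2m_1^2\le1.021\eta .$$
Hence
$$1/\omega_1\le1.08\eta,\qquad S_1<1/\omega_1. \tag{16}$$

*The other indices.* Let $[h]$ denote the vector $h$ with its first entry replaced by zero. By (13),
$$\sum_{i\ge2}r_i^2\le1-r_1^2\le2m_1^2\le(\tfrac34\eta)^2. \tag{17}$$
So $X_i,S_i\ge0.97$ for $i\ge2$. For these $i$, put $\theta_i=\ln\omega_i-\frac12\ln(X_i/S_i)$. Then
$$d_i=2m_i(\cosh\theta_i-1)\ge0.97\,\theta_i^2,\qquad \big|\tfrac12\ln(X_i/S_i)\big|\le0.73\,r_i .$$
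With (14) and (17), this yields
$$\|[\ln\omega]\|\le\sqrt{\eta/0.97}+0.55\eta\le1.13\sqrt\eta\le0.226 .$$
Exponentiating, and using (16) and Lemma 2.2, we get
$$\|[\omega^{\pm1}-\mathbf 1]\|\le1.3\sqrt\eta,\qquad \|T\|\le1.26. \tag{18}$$

*The remaining claims.* Since $w-e=M^{\mathrm T}(\omega-\mathbf 1)$,
$$(\omega_1-1)\,Tq=(e'-v')+Tf-TM^{\mathrm T}[\omega-\mathbf 1].$$
The right-hand side has norm at most $1+1.26\,(0.03+0.26)<1.37$. By (16), $\|Tq\|\le1.6\eta$. Then (15) and (18) give $\|Tg\|\le1.6\eta+1.26\cdot\frac34\eta\le3\eta$.

Finally,
$$
\begin{aligned}
(Tg)^{\mathrm T}(v'-e')&=g^{\mathrm T}(e+g-\tilde w)=\|g\|^2+(S-\mathbf 1)^{\mathrm T}(\mathbf 1-\omega^{-1})\\
&\ge(S_1-1)(S_1-1/\omega_1)-\|[S-\mathbf 1]\|\,\|[\mathbf 1-\omega^{-1}]\|,
\end{aligned}
$$
where we used $\|g\|^2\ge(S_1-1)^2$. The first term is nonnegative by (16). The product of norms is at most $\frac34\eta\cdot1.3\sqrt\eta\le\eta^{3/2}$ by (17) and (18). □

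### 4.2. Two consecutive unit steps

The primal displacement of one iteration is orthogonal to the dual displacement of every other iteration. We use this to show that the situation of Lemma 4.1 cannot recur immediately.

**Lemma 4.2.** *For $t=1$, any three consecutive iterates satisfy $\max\{\rho',\rho''\}\ge\sqrt\rho/40$.*

**Proof.** Suppose that $\rho'<\sqrt\rho/40$. Then $\eta\le\rho'<1/40$, and by (10) we may assume that (12) holds for the first step. From $\chi\ge\rho/4$ and $\chi=-f^{\mathrm T}g\le\|f\|\le\frac34\rho'$ we get
$$\eta\le\sqrt\chi/20,\qquad \rho'\ge\rho/3. \tag{19}$$

By (5) and (6), the primal displacement of the first step is
$$p_x=-\frac{\xi}{\xi-1}\Big(g+\frac{e+f}\xi\Big).$$
By (7), $\|v'\|^2=\xi^2\chi$. Writing $\bar v=v'/\|v'\|$, we conclude that
$$z:=Tg+\sqrt\chi\,\bar v\ \in\ \mathcal L'.$$
By (12) and (19), $\|Tg\|\le0.15\sqrt\chi$. Thus $\|z\|\le1.15\sqrt\chi$ and $z^{\mathrm T}\bar v\ge0.85\sqrt\chi$.

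Now apply Lemma 2.1 to the second step, in which $u'=v'/\lambda'$. Its dual displacement is orthogonal to $z$, and can be written in two ways:
$$p_s'/\lambda'=-f'-u'/\xi'=e'+g'-u'. \tag{20}$$

The first form, together with $\|u'\|/\xi'\ge\sqrt{\chi'}\ge\frac12\sqrt{\rho'}$, gives
$$\|z\|\,\|f'\|\ge z^{\mathrm T}u'/\xi'\ge0.425\sqrt{\chi\rho'} .$$
Hence $\|f'\|\ge0.36\sqrt{\rho'}$.

The second form gives
$$z^{\mathrm T}g'=\sqrt\chi\,\bar v^{\mathrm T}(u'-e')+(Tg)^{\mathrm T}(v'-e')+(Tg)^{\mathrm T}(u'-v').$$
We bound the three terms in turn. Since $(\xi')^2>159$, (7) shows that
$$\bar v^{\mathrm T}(u'-e')=\sqrt{\chi'\,\frac{\xi'-1}{\xi'+1}}\ge0.46\sqrt{\rho'} .$$
By (12), the second term is at least $-\eta\sqrt{\rho'}$. The points $u'$ and $v'$ both lie on the chord that the line through $0$ and $v'$ cuts from the unit ball about $e'$. By (3), this chord has length $2\sqrt{1-(\sigma')^2}\le2\sqrt{\rho'}$. So the third term is at least $-6\eta\sqrt{\rho'}$. With (19),
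$$\|z\|\,\|g'\|\ge(0.46\sqrt\chi-7\eta)\sqrt{\rho'}\ge0.11\sqrt{\chi\rho'} .$$
Hence $\|g'\|\ge0.09\sqrt{\rho'}$.

Both $f'$ and $g'$ thus have norm at least $0.09\sqrt{\rho'}$. Lemma 4.1, applied to the second step, shows that either $\rho''>1/25$ or
$$\rho''\ge\tfrac43\cdot0.09\sqrt{\rho'}\ge0.12\sqrt{\rho/3}.$$
In both cases $\rho''\ge\sqrt\rho/40$. □

### 4.3. Shorter steps

For $t<1$, a single iteration already moves the iterate away from $\delta=1$.

**Lemma 4.3.** *For $0<t<1$, the next pair is admissible and $\rho'\ge\sqrt{t(1-t)\rho/12}$.*

**Proof.** The next pair is a convex combination of two interior pairs. By (5), it equals $\lambda_t(e+f_t,e+g_t)$, where
$$\lambda_t=t+(1-t)\frac{\xi}{\xi-1},\qquad \tau=\frac t{\lambda_t},\qquad f_t=f+(1-\tau)g,\qquad g_t=g+(1-\tau)f .$$
Since $\xi\ge\sqrt3$, we have $t/3\le\tau\le t$. Let $\zeta=\|f+g\|=\sqrt{1-2\chi}$, and put
$$Z=\tfrac12\|f_t+g_t\|=(1-\tfrac\tau2)\zeta,\qquad Y=\tfrac12\|f_t-g_t\|=\tfrac\tau2\sqrt{2-\zeta^2}.$$
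Then $Z<1$. Using $1-\zeta\ge\chi\ge\rho/4$, we find
$$
\begin{aligned}
W:=(1-Z)^2-Y^2&=(1-\zeta)\big[(1-\zeta)(1-\tfrac{\tau^2}2)+\zeta\,\tau(1-\tau)\big]\\
&\ge(1-\zeta)\,\tau(1-\tau)\ \ge\ t(1-t)\rho/12 .
\end{aligned}
$$

Apply Section 2.3 to the pair $(e+f_t,e+g_t)$, and let $h=w-e$ and $\tilde h=\tilde w-e$. By Lemma 2.2, there is a $\theta\ge0$ with
$$-h^{\mathrm T}\tilde h=\sum_i(\omega_i+\omega_i^{-1}-2)=2(\cosh\theta-1).$$
Since $h+\tilde h=M^{\mathrm T}(\omega+\omega^{-1}-2\cdot\mathbf 1)$, we have $\|h+\tilde h\|\le2(\cosh\theta-1)$. It follows that
$$\|h-\tilde h\|^2=\|h+\tilde h\|^2-4h^{\mathrm T}\tilde h\le4\sinh^2\theta .$$
Now (9) gives
$$
\begin{aligned}
\|v'-e'\|^2&=Z^2-Y^2+h^{\mathrm T}\tilde h-\tfrac12(f_t+g_t)^{\mathrm T}(h+\tilde h)+\tfrac12(f_t-g_t)^{\mathrm T}(h-\tilde h)\\
&\le1+W-2\big[(1-Z)\cosh\theta-Y\sinh\theta\big]\ \le\ (1-\sqrt W)^2 .
\end{aligned}
$$
As $0<W\le1$, (3) yields $\rho'\ge\sqrt W$. □

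### 4.4. The convergence result

**Theorem 4.1.** *Let $K$ be a pointed hyperbolicity cone of degree $n\ge2$, and let Algorithm 1 use exact scaling points and start from an admissible pair. Put*
$$\Lambda=\ln\frac{(x^0)^{\mathrm T}s^0}\varepsilon,\qquad \ell=\log_2\log_2\frac2{\rho^0}.$$
*For $0<t\le1$, all iterates are admissible. The number of iterations is at most*
$$80\sqrt n\,\Lambda+2\ell+3\quad\text{if }t=1,\qquad\qquad \frac{5\sqrt n\,\Lambda}{t\sqrt{t(1-t)}}+\ell+2\quad\text{if }t<1 .$$

**Proof.** Admissibility follows from Lemmas 4.1 and 4.3. Let $J=\lceil\ell\rceil$, so that $(\rho^0)^{2^{-j}}\ge\frac12$ for $j\ge J$.

Let $t=1$. By Lemma 4.2, there are indices $0=k_0<k_1<\cdots$ with $k_{j+1}\le k_j+2$ and
$$1600\rho^{k_{j+1}}\ge\sqrt{1600\rho^{k_j}} .$$
Hence $\rho^{k_j}\ge1/3200$ for $j\ge J$. By (8), every iteration lowers the logarithm of the gap by
$$\ln\frac{\xi+1}{\xi-1}\ge\frac2\xi\ge\sqrt{\frac{2\rho}n}.$$
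At each iteration $k_j$ with $j\ge J$, this is at least $1/(40\sqrt n)$. So $\lceil40\sqrt n\Lambda\rceil$ such iterations suffice. They occur among the first $2(J+\lceil40\sqrt n\Lambda\rceil)-1$ iterations.

Let $t<1$. In the same way, Lemma 4.3 gives $\rho^k\ge t(1-t)/24$ for all $k\ge J$. Since $(\xi+1)^2\le2(\xi^2+1)=4n/\rho$, the factor (8) is at most $1-t\sqrt{\rho/n}$. The second bound follows. □

Together with Theorem 3.1(b), this settles the question of fixed step lengths. Algorithm 1 solves every linear program from every admissible start if and only if $0<t\le1$.

## 5. Comparisons

The algorithm of Sturm and Zhang [17] needs a parameter $\beta\ge\delta^0$ and a line search. Their step length estimate gives a bound of order
$$\beta^{-2}(1-\beta)^{-3/2}\sqrt n\,\Lambda ,$$
so a poor start multiplies the whole iteration count. In Theorem 4.1 there is neither a parameter nor a line search, and a poor start costs only the additive term $2\ell$. The class of cones also extends beyond the linear and semidefinite cases of [2,17].

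The most general polynomial affine scaling method known to us is that of Renegar and Sondjaja [16]. It uses a circumscribed cone of width $\alpha\in(0,1)$ and chooses the step by minimizing a quadratic polynomial. Its guaranteed rate degenerates as $\alpha\to1$, and a modified procedure of logarithmic length is needed to move $\alpha$ away from $1$. Their theorem also guarantees progress in one of any two consecutive iterations, but within a region that is invariant at each step. Algorithm 1 covers the same class of cones with Dikin's unmodified rule. On nonsymmetric cones their method has the advantage of not needing a scaling point.

Path-following methods with full steps, such as those of Permenter [15] and Papp and Varga [14], also avoid line searches. They prescribe a neighbourhood and a rule for reducing a barrier parameter. Square-root bounds for other primal–dual scalings on hyperbolicity cones are given by Dahl et al. [4]. We have not optimized the constant 80, and it is larger than the constants in [4,14]. The order $\sqrt n\,\Lambda$ is exact for Algorithm 1 on every instance, because $\xi\ge\sqrt{2n-1}$ in (8).

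## References

[1] H.H. Bauschke, O. Güler, A.S. Lewis and H.S. Sendov, "Hyperbolic polynomials and convex analysis," *Canadian Journal of Mathematics* 53 (2001) 470–488.

[2] A.B. Berkelaar, J.F. Sturm and S. Zhang, "Polynomial primal–dual cone affine scaling for semidefinite programming," Report 9667/A, Econometric Institute, Erasmus University Rotterdam (1996).

[3] C.B. Chua, "The primal–dual second-order cone approximations algorithm for symmetric cone programming," *Foundations of Computational Mathematics* 7 (2007) 271–302.

[4] J. Dahl, L. Tunçel and L. Vandenberghe, "New complexity bounds for primal–dual interior-point algorithms in conic optimization," arXiv:2509.10263 (2025).

[5] I.I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Mathematics Doklady* 8 (1967) 674–675.

[6] O. Güler, "Hyperbolic polynomials and interior point methods for convex programming," *Mathematics of Operations Research* 22 (1997) 350–377.

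[7] J.W. Helton and V. Vinnikov, "Linear matrix inequality representation of sets," *Communications on Pure and Applied Mathematics* 60 (2007) 654–674.

[8] R. Hildebrand, "Scaling points and reach for non-self-scaled barriers," lecture (cited from memory; no result from it is used).

[9] B. Jansen, C. Roos and T. Terlaky, "A polynomial primal–dual Dikin-type algorithm for linear programming," *Mathematics of Operations Research* 21 (1996) 341–353.

[10] A.S. Lewis, P.A. Parrilo and M.V. Ramana, "The Lax conjecture is true," *Proceedings of the American Mathematical Society* 133 (2005) 2495–2499.

[11] W.F. Mascarenhas, "The affine scaling algorithm fails for stepsize 0.999," *SIAM Journal on Optimization* 7 (1997) 34–46.

[12] R.D.C. Monteiro, I. Adler and M.G.C. Resende, "A polynomial-time primal–dual affine scaling algorithm for linear and convex quadratic programming and its power series extension," *Mathematics of Operations Research* 15 (1990) 191–214.

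[13] Yu.E. Nesterov and M.J. Todd, "Self-scaled barriers and interior-point methods for convex programming," *Mathematics of Operations Research* 22 (1997) 1–42.

[14] D. Papp and A. Varga, "Interior-point algorithms with full Newton steps for nonsymmetric convex conic optimization," arXiv:2502.16020 (2025).

[15] F. Permenter, "A geodesic interior-point method for linear optimization over symmetric cones," arXiv:2008.08047 (2020).

[16] J. Renegar and M. Sondjaja, "A polynomial-time affine-scaling method for semidefinite and hyperbolic programming," arXiv:1410.6734 (2014).

[17] J.F. Sturm and S. Zhang, "An $O(\sqrt nL)$ iteration bound primal–dual cone affine scaling algorithm for linear programming," *Mathematical Programming* 72 (1996) 177–194.

[18] T. Tsuchiya and M. Muramatsu, "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems," *SIAM Journal on Optimization* 5 (1995) 525–551.
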